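\documentclass[10pt,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathrm{P_b}}
\def\Pn{\mathbb{P}_n}
\def\Pinf{\mathbb{P}_\infty}
\def\Ex{\mathbb{E}}

\title{Cycle-Free Term in the Finite-Length Analysis of Irregular LDPC Codes over the BEC:\\ A Short Proof by Counting Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation (BP) decoding of irregular low-density parity-check (LDPC) codes on the binary erasure channel (BEC) is studied for the standard unexpurgated ensemble, with fixed degree polynomials and a fixed number of iterations.
At blocklength $n$, the first correction to density evolution contains a term $\beta/n$ that comes from cycle-free neighborhoods.
Mori, Tanaka, Kasai and Sakaniwa expressed $\beta$ through 24 recursions, found by differentiating a recursively defined multivariate generating function.
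In this paper, their theorem is proved in full without that generating function.
The coefficient $\beta$ is a weighted count of pairs of nodes, and a pair can lie in a rooted tree in only three ways.
The resulting identity for a single node contains all 24 recursions, as well as density evolution itself.
\end{abstract}

\section{Introduction}
The subject of this paper is the average bit error probability $\Pb(n,\epsilon,t)$ of an irregular low-density parity-check (LDPC) code ensemble of blocklength $n$, after $t$ iterations of belief propagation (BP) on the binary erasure channel $\text{BEC}(\epsilon)$.
Its limit $\Pb(\infty,\epsilon,t)$ is given by \textit{density evolution}~\cite{RU01}.
Finite blocklengths have been treated by exact enumeration~\cite{Di02}, by scaling laws~\cite{AMU07} and, for fixed $t$, by the expansion
\begin{equation*}
\Pb(n,\epsilon,t)=\Pb(\infty,\epsilon,t)+\frac{\beta(\epsilon,t)+\gamma(\epsilon,t)}{n}+o\left(\frac1n\right).
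\end{equation*}
Here $\beta$ is due to cycle-free neighborhoods of a bit, and $\gamma$ to neighborhoods with one cycle.
In~\cite{MKSS08}, $\gamma$ is found for irregular ensembles and $\beta$ for regular ones.

The main theorem of Mori, Tanaka, Kasai and Sakaniwa~\cite[Theorem~1]{MTKS09} gives $\beta$ for irregular ensembles.
Their proof, presented at greater length in~\cite{MTKS10}, is the only earlier one that we know.
It counts equivalence classes of socket-labeled graphs in order to reduce $\beta$ to three kinds of factorial moments.
It then introduces a generating function with one variable for every variable-node and check-node degree, and derives four coupled recursions for it.
These are specialized in three ways, and each specialization is differentiated twice.
The outcome is a list of 24 recursions; both papers leave the differentiations to the reader.

In this paper, the same theorem is proved from the definition of the ensemble, with no step omitted and no cited result used.
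All three moments count pairs of \textit{marked} nodes, and differ only in which nodes are marked.
A pair either contains the top node of a tree, or is split between two branches, or lies in one branch.
This observation, made once for an arbitrary node, replaces the generating function, its recursions, its specializations and their differentiation.
The count of equivalence classes is replaced by the probability of a single edge.

The reduction to factorial moments is due to~\cite{MTKS09}, and so is the use of unweighted moments $f,g$ alongside the weighted ones $F,G$.
The tools are standard.
Revealing edges one at a time is the usual way to compare a neighborhood with a tree~\cite{RU01}, and the decoder is an And-Or tree in the sense of~\cite{LMS98}.
Sorting pairs by the place where they split is the idea behind many-to-two formulas for branching processes~\cite{HR11}.

In Section~\ref{sec:red}, $\beta(\epsilon,t)$ is reduced to counting pairs.
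In Section~\ref{sec:beta}, the pairs are counted, which completes the proof.
In Section~\ref{sec:scalar}, the result is written out in the notation of~\cite{MTKS09}.
An example is checked in Section~\ref{sec:ex}, and Section~\ref{sec:con} contains closing remarks.

\section{Reduction of $\beta(\epsilon,t)$ to counting pairs}\label{sec:red}
Fix $t\ge0$ and the degree polynomials $L(x)=\sum_iL_ix^i$, $\lambda(x)=\sum_i\lambda_ix^{i-1}=L'(x)/L'(1)$ and $\rho(x)=\sum_j\rho_jx^{j-1}$.
The indices $i,j\ge1$ run over the finitely many degrees that occur, and $n$ runs over the blocklengths for which the ensemble exists.
Each side of the Tanner graph has $E=nL'(1)$ numbered sockets.
Variable nodes of degree $i$ own $E\lambda_i$ of them, and check nodes of degree $j$ own $E\rho_j$.
The two sides are joined by a uniformly random perfect matching.

Choose a variable node uniformly as the root.
Its \textit{neighborhood of depth $t$} is the subgraph induced by the nodes within distance $2t$, each labeled with its degree in the Tanner graph.
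A double edge counts as a cycle.
We record a cycle-free neighborhood as an ordered tree with degree labels, the children of a node being ordered by the sockets of that node.
Let $\mathcal{T}_t$ be the finite set of such trees, let $\Pn(T)$ be the probability of $T\in\mathcal{T}_t$, and let $\Pb(\epsilon,T)$ be the probability that the root of $T$ is erased after $t$ iterations.
The quantity to be calculated is
\begin{equation*}
\beta(\epsilon,t):=\lim_{n\to\infty}n\Biggl(\sum_{T\in\mathcal{T}_t}\Pn(T)\Pb(\epsilon,T)-\Pb(\infty,\epsilon,t)\Biggr).
\end{equation*}

The \textit{tree ensemble} is the distribution $\Pinf$ on $\mathcal{T}_t$ in which degrees are drawn independently: from $(L_i)$ at the root, from $(\lambda_i)$ at the other variable nodes, and from $(\rho_j)$ at check nodes.
For a tree, let $K$ be the number of edges, $V_i$ the number of variable nodes of degree $i$ (root included), and $C_j$ the number of check nodes of degree $j$.
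Put
\begin{equation*}
W:=K(K-1)-\sum_i\frac{i}{\lambda_i}V_i(V_i-1)-\sum_j\frac{j}{\rho_j}C_j(C_j-1).
\end{equation*}

\begin{lemma}\label{lem:edge}
For every $T\in\mathcal{T}_t$,
\begin{equation*}
\Pn(T)=\Pinf(T)\left(1+\frac{W(T)}{2E}+O(n^{-2})\right).
\end{equation*}
\end{lemma}
\begin{proof}
Reveal the edges of the neighborhood in breadth-first order.
We obtain $T$ exactly when the root has the right degree and each of the $K$ edges leads to an unseen node of the right degree.
Suppose that $k$ edges have been revealed in agreement with $T$, that the next must lead to a variable node of degree $i$, and that $r$ such nodes have been seen.
Its endpoint is uniform among the $E-k$ free variable sockets, so the step succeeds with probability
\begin{equation*}
\frac{E\lambda_i-ir}{E-k}=\lambda_i\left(1+\frac1E\Bigl(k-\frac{i}{\lambda_i}r\Bigr)+O(n^{-2})\right).
\end{equation*}
For a check node, replace $i,\lambda_i$ by $j,\rho_j$.
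Now multiply over the steps.
The leading factors, with the probability of the root degree, give $\Pinf(T)$.
The values of $k$ add up to $\binom K2$.
Since $r$ counts earlier nodes of the same kind and degree, its values add up to $\binom{V_i}2$ or $\binom{C_j}2$ in each class; the root has no earlier node and contributes nothing.
\end{proof}

Let $\Ex_t$ denote expectation over the tree ensemble and the channel, and let $P$ be the indicator that the root is erased.
(In~\cite{MTKS09}, $P$ is the conditional expectation $\Pb(\epsilon,T)$ of this indicator, which gives the same moments.)
As $\Pinf$ has total mass one, Lemma~\ref{lem:edge} shows that the probability of a cycle tends to zero, so $\Pb(\infty,\epsilon,t)=\Ex_t[P]$.
Multiplying the lemma by $\Pb(\epsilon,T)$ and summing over the finite set $\mathcal{T}_t$, we get
\begin{equation}
\beta(\epsilon,t)=\frac{\Ex_t[WP]}{2L'(1)}.\label{eq:W}
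\end{equation}

\section{Calculation of $\beta(\epsilon,t)$ for irregular ensembles}\label{sec:beta}
Give each node of the tree one \textit{branch} for every socket that does not lead to its parent.
The branch is the subtree attached to that socket, and is empty for nodes at distance $2t$.
The number $d$ of branches satisfies $\Ex[x^d]=\varphi(x)$, where $\varphi=L$ at the root, $\varphi=\lambda$ at other variable nodes, and $\varphi=\rho$ at check nodes.

Each of $K$, $V_i$ and $C_j$ is the number $M$ of marked nodes for a suitable marking: for $K$, mark every node except the root.
Let $\hat\varphi$ consist of the terms of $\varphi$ that belong to marked nodes:
\begin{equation}
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccc}
M&\hat L(x)&\hat\lambda(x)&\hat\rho(x)\\\hline
K&0&\lambda(x)&\rho(x)\\
V_i&L_ix^i&\lambda_ix^{i-1}&0\\
C_j&0&0&\rho_jx^{j-1}
\end{array}\label{eq:marks}
\end{equation}
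Fix one of these markings.
For an indicator $Y$ attached to a random subtree with $M$ marked nodes, write
\begin{equation*}
\langle Y\rangle:=\bigl(\Ex[Y],\ \Ex[MY],\ \Ex[M(M-1)Y]\bigr).
\end{equation*}
Note that $\langle1-Y\rangle=\langle1\rangle-\langle Y\rangle$.
For a triple $\mathbf{u}=(p,a,b)$, define
\begin{multline}
\varphi[\mathbf{u}]:=\bigl(\varphi(p),\ \ \hat\varphi(p)+\varphi'(p)a,\\
2\hat\varphi'(p)a+\varphi''(p)a^2+\varphi'(p)b\bigr).\label{eq:node}
\end{multline}

\begin{lemma}\label{lem:pair}
Let a node have $d$ branches and a mark $m\in\{0,1\}$ determined by $d$, with $\Ex[x^d]=\varphi(x)$ and $\Ex[mx^d]=\hat\varphi(x)$.
Let branch $k$ contain $M_k$ marked nodes and carry an indicator $Y_k$.
Suppose that the pairs $(M_k,Y_k)$ are i.i.d.\ and independent of $d$, with $\langle Y_k\rangle=\mathbf{u}$.
Then, for the subtree formed by the node and its branches,
\begin{equation*}
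\langle Y_1\dotsm Y_d\rangle=\varphi[\mathbf{u}].
\end{equation*}
\end{lemma}
\begin{proof}
We have $M=m+\sum_kM_k$.
An ordered pair of distinct marked nodes contains the top node, or is split between two branches, or lies in one branch.
Hence $M(M-1)$ equals
\begin{equation*}
2m\sum_kM_k+\sum_{k\ne l}M_kM_l+\sum_kM_k(M_k-1).
\end{equation*}
Multiply $1$, $M$ and $M(M-1)$ by $Y_1\dotsm Y_d$.
By independence, the expectations of these products given $d$ are
\begin{gather*}
p^d,\qquad mp^d+dp^{d-1}a,\\
2mdp^{d-1}a+d(d-1)p^{d-2}a^2+dp^{d-1}b.
\end{gather*}
Averaging over $d$ gives~\eqref{eq:node}.
\end{proof}

On a tree, BP reaches its decision by passing messages toward the root.
The messages of iteration $s$, $1\le s\le t$, are sent by the variable nodes at distance $2(t-s)+2$ and by their parent check nodes.
For the subtrees headed by such nodes, put
\begin{align*}
&\text{variable:}&\mathbf{g}(s)&:=\langle1\rangle,&\mathbf{G}(s)&:=\langle\text{message known}\rangle,\\
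&\text{check:}&\mathbf{f}(s)&:=\langle1\rangle,&\mathbf{F}(s)&:=\langle\text{message erased}\rangle,
\end{align*}
where an event stands for its indicator.
An empty branch contains no nodes and delivers the initial message, an erasure.
Its triples are therefore $\mathbf{f}(0)=\mathbf{F}(0)=(1,0,0)$.

Lemma~\ref{lem:pair} with $Y_k=1$ gives $\mathbf{g}(s)=\lambda[\mathbf{f}(s-1)]$ and $\mathbf{f}(s)=\rho[\mathbf{g}(s)]$.
The message of a check node is known exactly when those of all its branches are known, so the lemma gives $\mathbf{f}(s)-\mathbf{F}(s)=\rho[\mathbf{G}(s)]$.
The message of a variable node is erased exactly when those of all its branches are erased and so is its channel output, an independent event of probability $\epsilon$.
Thus $\mathbf{g}(s)-\mathbf{G}(s)=\epsilon\lambda[\mathbf{F}(s-1)]$, and at the root $\langle P\rangle=\epsilon L[\mathbf{F}(t)]$.
Together with~\eqref{eq:W}, this proves the theorem.

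\begin{theorem}[{\cite[Theorem~1]{MTKS09}}]\label{thm:beta}
For the standard irregular ensemble with fixed polynomials $(\lambda(x),\rho(x))$, every $\epsilon\in[0,1]$ and every fixed $t\ge0$,
\begin{multline*}
\beta(\epsilon,t)=\frac1{2L'(1)}\biggl[\Ex_t[K(K-1)P]\\
-\sum_i\frac{i}{\lambda_i}\Ex_t[V_i(V_i-1)P]-\sum_j\frac{j}{\rho_j}\Ex_t[C_j(C_j-1)P]\biggr].
\end{multline*}
For each row $M$ of~\eqref{eq:marks}, the moment $\Ex_t[M(M-1)P]$ is the third coordinate of $\epsilon L[\mathbf{F}(t)]$, where $\mathbf{f}(0)=\mathbf{F}(0)=(1,0,0)$ and, for $s\ge1$,
\begin{equation}
\begin{aligned}
\mathbf{g}(s)&=\lambda[\mathbf{f}(s-1)],&\mathbf{G}(s)&=\mathbf{g}(s)-\epsilon\lambda[\mathbf{F}(s-1)],\\
\mathbf{f}(s)&=\rho[\mathbf{g}(s)],&\mathbf{F}(s)&=\mathbf{f}(s)-\rho[\mathbf{G}(s)].
\end{aligned}\label{eq:rec}
\end{equation}
\end{theorem}

\section{The 24 scalar recursions}\label{sec:scalar}
To compare Theorem~\ref{thm:beta} with its original statement, it suffices to read~\eqref{eq:rec} one coordinate at a time.
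The first coordinates of $\mathbf{f}(s)$ and $\mathbf{g}(s)$ are $1$.
Call those of $\mathbf{F}(s)$ and $\mathbf{G}(s)$, respectively, $P_\epsilon(s)$ and $1-Q_\epsilon(s)$.
Then $P_\epsilon(0)=1$ and
\begin{equation*}
Q_\epsilon(s)=\epsilon\lambda(P_\epsilon(s-1)),\qquad P_\epsilon(s)=1-\rho(1-Q_\epsilon(s)),
\end{equation*}
which is density evolution.

To match the notation of~\cite{MTKS09}, name the second and third coordinates of $\mathbf{f}$ by $f'$ and $f''$, and do the same for $\mathbf{g}$, $\mathbf{F}$ and $\mathbf{G}$.
Then $f',f'',F',F''$ vanish at $s=0$.
With $p=P_\epsilon(s-1)$ and $q=1-Q_\epsilon(s)$, the second coordinates are
\begin{align*}
g'(s)&=\hat\lambda(1)+\lambda'(1)f'(s-1),\\
f'(s)&=\hat\rho(1)+\rho'(1)g'(s),\\
G'(s)&=g'(s)-\epsilon\hat\lambda(p)-\epsilon\lambda'(p)F'(s-1),\\
F'(s)&=f'(s)-\hat\rho(q)-\rho'(q)G'(s),
\end{align*}
and the third coordinates are
\begin{align*}
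g''(s)&=2\hat\lambda'(1)f'(s-1)+\lambda''(1)f'(s-1)^2\\
&\quad+\lambda'(1)f''(s-1),\\
f''(s)&=2\hat\rho'(1)g'(s)+\rho''(1)g'(s)^2+\rho'(1)g''(s),\\
G''(s)&=g''(s)-2\epsilon\hat\lambda'(p)F'(s-1)\\
&\quad-\epsilon\lambda''(p)F'(s-1)^2-\epsilon\lambda'(p)F''(s-1),\\
F''(s)&=f''(s)-2\hat\rho'(q)G'(s)\\
&\quad-\rho''(q)G'(s)^2-\rho'(q)G''(s).
\end{align*}
At the root,
\begin{multline}
\Ex_t[M(M-1)P]=2\epsilon\hat L'(P_\epsilon(t))F'(t)\\
+\epsilon L''(P_\epsilon(t))F'(t)^2+\epsilon L'(P_\epsilon(t))F''(t).\label{eq:root}
\end{multline}

With row $K$ of~\eqref{eq:marks}, these are, term by term, the eight recursions without subscript in~\cite{MTKS09} and its equation~(6).
Row $V_i$ gives the eight with subscript $v$ and its equation~(7).
Row $C_j$ gives the eight with subscript $c$ and its equation~(8).

\section{A calculation by hand}\label{sec:ex}
The following check is not part of the proof.
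Take $\rho(x)=x$, $t=1$ and any $L(x)$.
For $M=K$, $V_i$ and $C_2$, the recursion~\eqref{eq:rec} gives $\mathbf{F}(1)=\epsilon(1,2,2)$, $\epsilon(1,\lambda_i,0)$ and $\epsilon(1,1,0)$.
By~\eqref{eq:root}, the three moments are
\begin{gather*}
4\epsilon^3L''(\epsilon)+2\epsilon^2L'(\epsilon),\\
2iL_i\lambda_i\epsilon^{i+1}+\lambda_i^2\epsilon^3L''(\epsilon),\qquad \epsilon^3L''(\epsilon).
\end{gather*}
Using $\sum_ii\lambda_i=1+\lambda'(1)$ and $\sum_ii^2L_i\epsilon^i=\epsilon^2L''(\epsilon)+\epsilon L'(\epsilon)$, we find
\begin{equation*}
\beta(\epsilon,1)=-\frac{(1+\lambda'(1))\,\epsilon^3L''(\epsilon)}{2L'(1)}.
\end{equation*}

This can also be seen directly.
Up to $O(n^{-2})$, two given sockets of the root lead to the same check node with probability $1/E$, and through two check nodes to the same further variable node with probability $\lambda'(1)/E$.
A root of degree $d$ therefore sees a cycle with probability $\binom d2(1+\lambda'(1))/E+O(n^{-2})$.
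On every tree it is erased with probability $\epsilon^{d+1}$.
Averaging over $d$ gives the same value of $\beta(\epsilon,1)$.

\section{Conclusion and future works}\label{sec:con}
The formula of~\cite{MTKS09} for $\beta(\epsilon,t)$ has been obtained from the probability of one edge and a count of pairs at one node.
The single-cycle term $\gamma(\epsilon,t)$, and the extension to expurgated ensembles that is sketched in~\cite{MTKS09}, are not part of that theorem and are not treated here.
A single cycle is also created by a pair, namely two sockets that are joined.
It would be useful to count both kinds of pairs in one recursion, so that the cancellation between $\beta$ and $\gamma$ for large $t$ becomes visible.

\end{document}
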